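\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathsf J}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Least Damping for Free-Motion Synchronization of P+d Teleoperators under Scheduling and Long Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One master and $N$ slave manipulators run proportional plus damping controllers with common scalar gains. They exchange positions over a scheduled, order-preserving network whose delays and sampling intervals are at most $h$. The known stability criteria ask for damping proportional to $h$. This paper studies the damping that given robots need in free motion, for bounded initial errors, as $h\to\infty$. Damping $24kh/\ln(kh^2/m)$ suffices under both the Round-Robin and the Try-Once-Discard protocol, where $k$ is the stiffness and $m$ bounds the inertias. If at some configuration the inertia matrix of the master does not commute with the mean inertia matrix of the slaves, this value is optimal up to an absolute factor, and no damping works for all delays. If sampling and delivery follow a fixed clock, damping of order $h/\ln^2h$ suffices. For Round-Robin scheduling and non-commuting inertias, that order is optimal too.
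\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{roportional} plus damping (P+d) control couples distant robots by a virtual spring and adds a local damper to each of them. Apart from gravity it needs no model, and it transmits only positions. Its cost is the damper, which the operator feels and which slows the slaves. The designer therefore wants the least damping that is safe on a given network.

The standard answer comes from an energy balance. For one slave, damping proportional to the delay bound suffices, whether the delay is constant \cite{LS} or variable \cite{NBOS,NBO}. Li, Liu, He, Yin, Johansson and Zhang \cite{Li} treated $N$ slaves that share one channel under the Round-Robin (RR) or the Try-Once-Discard (TOD) protocol, using the time-delay approach to scheduling \cite{LFH}. Their linear matrix inequalities require $b>kh$, where $b$ is the damping, $k$ the stiffness and $h$ the delay bound. These criteria do not involve the inertia. They leave open how much damping a \emph{given} set of robots needs.

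Other results suggest that the need might not grow with $h$ at all. A heavily damped robot is nearly a first-order system, and first-order consensus tolerates arbitrary bounded delays \cite{PC}. Two equal damped masses tolerate every constant delay once $b^2\ge2km$ \cite{Dyad}. For nonlinear robots, Wang \cite{Wang} obtained independence of time-varying delays, but with a dynamic adaptive controller in place of P+d. We know of no published sublinear sufficient damping for P+d control of nonlinear robots under time-varying delays, and of no unbounded lower bound for fixed robots.

This paper proves both, with matching orders. We consider free motion, common scalar gains, bounded initial errors and large $h$. Put $\ell=\ln(kh^2/m)$, where $m$ bounds the inertias, and let $b^*$ be the threshold above which the robots always synchronize. Theorem~\ref{thm:free} gives
\[
\frac{kh}{24\,\ell}\le b^*\le\frac{24\,kh}{\ell}
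\]
for RR and for TOD. The number of slaves affects only how large $h$ must be. The lower bound assumes that the master inertia and the mean slave inertia fail to commute at some configuration. Formation offsets can cause this even among identical robots, and they do so in the example of \cite{Li}. Theorem~\ref{thm:clock} shows that a fixed clock for sampling and delivery changes the law. The upper bound becomes $O(kh/\ell^2)$, and under RR and the same inertia assumption there is a matching lower bound.

The proofs borrow from complexity theory. For the lower bounds, the packets in transit serve as a memory in which the network evaluates AND--OR formulas of step-response matrices. These formulas magnify the small effect of inertia, as in Valiant's amplification \cite{Val} and its low-memory use in the coin problem \cite{BGZ}. For the clocked upper bound we estimate the total influence of a branching program. The collision and interleaving arguments used there are due to Brody and Verbin \cite{BV} and Steinberger \cite{St}; see \cite{SVW,CHRT} for influence bounds obtained from them. Our programs have growing width and exponential length, so we develop a multiscale version.

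Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves a stability lemma and an instability lemma, and applies them to arbitrary and to clocked timing. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} lists what remains open.

\textbf{Notations}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\mathbb N=\{0,1,\dots\}$. The letter $K$ denotes constants that may change from line to line. They may depend on the robots and on $N,k,\kappa,R,\delta$ below, but not on $b$, $h$, the timing or the solution.

\section{Problem Formulation and Preliminaries}\label{sec:prob}

The master has index $0$ and the slaves have indices $1,\dots,N$, with $N\ge1$. Each robot has $n$ joints. Slave $i$ must keep a constant offset $\gamma_i$ from the master, where $\sum_i\gamma_i=0$. We subtract the offsets from the coordinates, so that synchronization means $q_0=\dots=q_N$. With gravity compensated, no external forces, and gains $kI$ and $bI$, the closed loop of \cite{Li} is
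\begin{equation}\label{eq:loop}
M_j(q_j)\ddot q_j+C_j(q_j,\dot q_j)\dot q_j+b\dot q_j=k(r_j-q_j)
\end{equation}
for $j=0,\dots,N$. The matrices are smooth and have the usual properties:
\begin{enumerate}
\item[P1.] $M_j=M_j^T$ and $\mu mI\le M_j\le mI$, with $\mu>0$.
\item[P2.] $\dot M_j=C_j+C_j^T$.
\item[P3.] $C_j(q,v)$ is linear in $v$, and $\|C_j(q,v)\|\le K|v|$.
\end{enumerate}

At instants $0=s_0<s_1<\cdots$, which tend to infinity, the master and one slave $i_\nu$ are sampled. Both samples are delivered at time $t_\nu$. Put $\hat q_i(s_\nu)=q_i(s_\nu)$ if $i=i_\nu$, and $\hat q_i(s_\nu)=\hat q_i(s_{\nu-1})$ otherwise. On $[t_\nu,t_{\nu+1})$ the inputs are
\begin{equation}\label{eq:input}
r_0=\frac1N\sum_{i=1}^N\hat q_i(s_\nu),\qquad r_1=\dots=r_N=q_0(s_\nu).
\end{equation}
Thus $N+1$ samples are \emph{held} at any time. Their initial values are part of the initial state.

\begin{assumption}\label{as:time}
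For some $\mathit{MATI}\in(0,h]$, the timing satisfies $s_{\nu+1}-s_\nu\le\mathit{MATI}$, $0\le t_\nu-s_\nu\le h$ and $t_\nu\le t_{\nu+1}$.
\end{assumption}

Packets may arrive together, but never out of order. A timing is \emph{$\delta$-clocked} if $s_\nu=\nu\delta$ and $t_\nu\in\delta\mathbb N$ for all $\nu$.

\begin{assumption}\label{as:prot}
The protocol that selects $i_\nu$ has a constant $\kappa$ such that, for $\nu\ge N$,
\[
\max_i|\hat q_i(s_\nu)-q_i(s_\nu)|\le\kappa\max_{1\le i\le N}\diam q_i([s_{\nu-N},s_\nu]).
\]
\end{assumption}

\begin{remark}
RR serves the slaves cyclically and has $\kappa=1$. TOD serves a slave that maximizes $|Q_i^{1/2}(\hat q_i(s_{\nu-1})-q_i(s_\nu))|$, for weights $Q_i>0$. To check Assumption~\ref{as:prot} for TOD, let $\omega$ be the largest diameter in it. Among $N+1$ consecutive samples some slave is served twice. At its second service its error is at most $\omega$. All errors are then at most $\kappa'\omega$, where $\kappa'$ depends only on the weights. Hence $\kappa=\kappa'+1$ will do.
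\end{remark}

Assumptions~\ref{as:time} and~\ref{as:prot} hold throughout. The next one is used only for lower bounds.

\begin{assumption}\label{as:nc}
For some $q^*$, the matrices $M_0(q^*)$ and $\bar M(q^*)=\frac1N\sum_{i=1}^NM_i(q^*)$ do not commute.
\end{assumption}

The \emph{data} at time $t$ are the positions $q_j(t)$ and all samples that are held or in transit. We measure the error by
\[
D(t)=\diam\{\text{data at }t\}+\sqrt{m/k}\,\max_j|\dot q_j(t)|.
\]

\begin{definition}
Fix $R>0$ and a class of timings. The damping $b$ \emph{synchronizes} if there are $A,\alpha>0$ such that $D(t)\le Ae^{-\alpha t}D(0)$ for every timing in the class, whenever $D(0)\le R$. The threshold $b^*$ is the infimum of the $b'$ such that every $b\ge b'$ synchronizes.

A timing \emph{destabilizes} the loop if, for some $\rho>0$, solutions that start arbitrarily close to the synchronized rest state at $q^*$ reach $|q_0-\frac1N\sum_{i=1}^Nq_i|\ge\rho$.
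\end{definition}

In the proofs, time is measured in units of $b/k$, and $M_j,C_j$ are divided by $m$. Then \eqref{eq:loop} reads
\begin{equation}\label{eq:norm}
\eps(M_j\ddot q_j+C_j\dot q_j)+\dot q_j=z_j:=r_j-q_j,
\end{equation}
where $\eps=km/b^2$. The velocity term of $D$ becomes $\sqrt\eps\max_j|\dot q_j|$, and the delay bound becomes $kh/b$. With $\ell=\ln(kh^2/m)$,
\begin{equation}\label{eq:scale}
\sqrt\eps=(kh/b)\,e^{-\ell/2}.
\end{equation}

\begin{lemma}\label{lem:robot}
Let $W_j=(\dot q_j^TM_j\dot q_j)^{1/2}$ and $E=\sup_{[a,t)}|z_j|$. Then
\begin{equation}\label{eq:W}
W_j(t)\le e^{-(t-a)/\eps}W_j(a)+\mu^{-1/2}E.
\end{equation}
If $\eps\le1$ and $E+\sqrt\eps\,W_j(a)\le K$, then
\begin{equation}\label{eq:defect}
\begin{gathered}
q_j(t)=e^{a-t}q_j(a)+\int_a^te^{s-t}r_j(s)\,ds+d,\\
|d|\le K\eps\,(W_j(a)+E).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By P1 and P2,
\[
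\eps W_j\dot W_j=-|\dot q_j|^2+\dot q_j^Tz_j\le-W_j^2+\mu^{-1/2}W_jE,
\]
which gives \eqref{eq:W}. By P2 and \eqref{eq:norm},
\[
d=\eps\int_a^te^{s-t}\Big[C_j^T\dot q_j-\frac{d}{ds}(M_j\dot q_j)\Big]ds .
\]
By P3 and \eqref{eq:W}, the first term contributes at most $K\eps(\eps W_j(a)^2+E^2)$. After integration by parts, the second contributes at most $3\eps\sup|\dot q_j|$. Both bounds have the required size.
\end{proof}

\section{Damping Design and Stability Analysis}\label{sec:main}

Take a solution $q$ and any instant, which we rename $0$. The \emph{reduced solution} $x$ solves
\begin{equation}\label{eq:red}
\dot x_j=r_j[x]-x_j .
\end{equation}
It has the same data at time $0$, the same timing and the same sequence $i_\nu$ as $q$, and $r_j[x]$ is formed from $x$ as in \eqref{eq:input}. This system is linear, and its data stay in the convex hull of the initial data.

\begin{lemma}\label{lem:stab}
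Let $H\ge kh/b$, $T=e^{11H}$ and $\eta_0=1/(12+24\kappa)$. Suppose that, for every solution and every starting instant with $D(0)\le R$,
\begin{equation}\label{eq:shadow}
\max_j|q_j(t)-x_j(t)|\le\eta_0D(0),\qquad 0\le t\le T.
\end{equation}
If $H$ and $1/\eps$ are large enough, then $b$ synchronizes.
\end{lemma}

\begin{proof}
\emph{Step 1: one contraction.} Consider a scalar solution of \eqref{eq:red} with initial data in $[0,1]$. Put $\beta=e^{-10H}/(4N)$. We claim that, for some $v\in[0,1]$,
\begin{equation}\label{eq:contr}
\beta v\le x_j(t)\le\beta v+1-\beta\qquad(t\ge10H).
\end{equation}
Among the slave samples held at time $10H$, let $y$ be one that is replaced last, possibly never. Recall that the held master sample is at most $2H$ old. Also, an input that is at least $c$ for a time $H$ brings a position to at least $c/2$.

If $y$ is held throughout $[4H,10H]$, put $v=y$. Then $x_0\ge v/(2N)$ on $[5H,10H]$, and so $x_i\ge v/(4N)$ on $[8H,10H]$. Otherwise $y$ was taken after $3H$, and we put $v=x_0(0)$. Then $x_0\ge e^{-10H}v$ on $[0,10H]$. Hence $x_i\ge e^{-10H}v/2$ on $[3H,10H]$, and $y$ obeys the same bound.

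In both cases $y/N$ and all positions on $[8H,10H]$ are at least $\beta v$. The bound on the positions persists, by induction over deliveries. Indeed, $r_0\ge y/N$ while $y$ is held, and afterwards every held slave sample was taken after $9H$. The same argument for $1-x$ completes \eqref{eq:contr}. In the first case we may use $\beta=1/(4N)$.

\emph{Step 2: a quiet interval.} Call a slave \emph{silent} on an interval if none of its samples is delivered there. Start with the interval $[0,T]$. Use $\beta=1/(4N)$ if some slave is silent on the current interval, and $\beta=e^{-10H}/(4N)$ if none is. Split the interval into $2\Gamma+1$ equal parts, where $\Gamma=\lceil\beta^{-1}\ln(1/\eta_0)\rceil$. If a further slave is silent on some part, pass to that part and repeat.

There are at most $N+1$ splittings, and only the first can use the smaller $\beta$. For large $H$, all parts therefore have length at least $(N+11)H$.

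Consider the final interval and any scalar projection of $x$. Replace the held samples of the silent slaves by their mean, and regard them as held forever. This changes no position in the interval. Apply Step 1 at the start of a part. If there are silent slaves, the first case applies and $v$ is their mean. Every other slave has a delivery during the next part. So after two parts all data lie in the interval \eqref{eq:contr}, suitably rescaled, and their range has shrunk by the factor $1-\beta$. Repeating this $\Gamma$ times shows that the positions $x_j(t)$ on the last part $\mathcal I$ form a set of diameter at most $\eta_0D(0)$.

\emph{Step 3.} By \eqref{eq:shadow}, the true positions on $\mathcal I$ have diameter at most $3\eta_0D(0)$. Let $t'$ be the right end of $\mathcal I$. The packet $\nu$ held at $t'$ satisfies $[s_{\nu-N},s_\nu]\subset\mathcal I$. By Assumption~\ref{as:prot}, the data at $t'$ have diameter at most $3\eta_0(1+2\kappa)D(0)=D(0)/4$. Since $|z_j|\le2D(0)$, \eqref{eq:W} gives
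\[
\sqrt\eps\,|\dot q_j(t)|\le K(e^{-t/\eps}+\sqrt\eps)D(0).
\]
Thus $D(t')\le D(0)/2$, where $1\le t'\le T$, and $D\le KD(0)$ on $[0,t']$. Restarting at $t'$ gives exponential decay.
\end{proof}

For the lower bounds take $q^*=0$, and write $M_j,\bar M$ for the values there. The linearized robot $\eps M_j\ddot q_j+\dot q_j+q_j=r_j$ has the step response $F_j(t)=f(t,\eps M_j)$, where
\begin{equation}\label{eq:f}
f(t,\lambda)=1-\frac{a_2e^{-a_1t}-a_1e^{-a_2t}}{a_2-a_1}
\end{equation}
and $a_1,a_2$ are the roots of $\lambda a^2-a+1=0$. For $\eps\le1/8$, the matrix $F_j(t)$ is symmetric with spectrum in $[0,1]$. Moreover, under a constant input, $|z_j|+\eps|\dot q_j|$ is at most $Ke^{-t}$ times its initial value.

Given $t^*\in(0,1)$, put
\[
F_m=F_0(t^*),\qquad F_s=\frac1N\sum_{i=1}^NF_i(t^*-\sigma_i).
\]
For arbitrary timing, $\sigma_i=0$. For clocked timing we use RR and write $\tau=k\delta/b$ for the normalized tick. In that case $t^*\in\tau\mathbb N$, $t^*\ge N\tau$, and $\sigma_i\in\{0,\tau,\dots,(N-1)\tau\}$ is the age at time $t^*$ of the latest sample taken from slave $i$.

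A \emph{formula} is a tree with leaves
\[
\mathbf F=\diag(F_m,F_s)\quad\text{or}\quad\mathbf F'=\diag(F_s,F_m)
\]
and gates
\begin{align*}
\mathrm{AND}(X_1,\dots,X_r)&=X_r\cdots X_1,\\
\mathrm{OR}(X_1,\dots,X_r)&=I-(I-X_r)\cdots(I-X_1).
\end{align*}
Its size is its number of leaves. It is \emph{pure} if it uses only one of $\mathbf F,\mathbf F'$.

\begin{lemma}\label{lem:unstab}
Let $\Pi_1,\Pi_2$ be non-commuting orthogonal projections on $\mathbb R^{2n}$, each with two diagonal blocks of size $n$. Let $\Theta=\Theta(\eps)$, with $\Theta\in N\tau\mathbb N$ in the clocked case. Suppose that, for each $\eta>0$ and all small $\eps$, both projections are within $\eta$ of values of pure formulas of depth at most $d$ and size at most $s$, where $se^{-\Theta}\to0$ as $\eps\to0$.

Then, for all small $\eps$, a periodic timing with normalized delays at most $2(d+4)\Theta$ destabilizes the loop. The timing is clocked in the clocked case. Otherwise it can respect any prescribed $\mathit{MATI}$.
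\end{lemma}

\begin{proof}
\emph{Step 1: an expanding formula.} Put $U=\mathrm{OR}(\Pi_1,\Pi_2)$. Then $U^T=\mathrm{OR}(\Pi_2,\Pi_1)$ and $U\Pi_1=\Pi_1$. A matrix of norm at most one has the same fixed vectors as its transpose. So $\|U\|\le1$ would give $U^T\Pi_1=\Pi_1$, that is, $\Pi_2\Pi_1=\Pi_1\Pi_2\Pi_1$. The projections would then commute. Hence $\|U\|>1$.

Some power of $U^TU$ has norm at least $5$. It is an AND of ORs, and it equals $\diag(Y,Y')$ with $Y,Y'\ge0$. The symmetric matrix $\Omega=I-Y-Y'\le I$ has an eigenvalue at most $-4$. Fix this power, and substitute the pure formulas for $\Pi_1,\Pi_2$. The result has depth at most $d+2$ and a fixed number of pure parts. Its value is $\diag(X,X')$, and $I-X-X'$ is as close to $\Omega$ as we wish.

\emph{Step 2: the timing.} The \emph{configuration} of the robots is $(q_0,\frac1N\sum_iq_i)\in\mathbb R^{2n}$. Let $\J$ exchange its two halves. A \emph{snapshot} is a designated sampling instant $t$, with content $(q_0(t),\frac1N\sum_i\hat q_i(t))$. For arbitrary timing we take $N+1$ samples in a short interval $[t-\varsigma,t]$, and add other samples as $\mathit{MATI}$ requires.

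To \emph{release} a snapshot is to deliver at once all outstanding samples up to it. There are no other deliveries. Releasing the content $Z$ sends the robots towards $\J Z$. Time is divided into slots of length $\Theta$, each of which begins with one release. In this step we idealize: the robots are linear, they settle exactly in each slot, and $\varsigma=0$.

We maintain a list $Z_0,\dots,Z_w$ with $Z_w=\J Z_0$. At the start of an even \emph{pass}, the robots rest at $Z_0$ and the outstanding snapshots are $\J Z_1,\dots,\J Z_w$. The pass releases them in $w$ slots, so the robots visit $Z_1,\dots,Z_w$. There are three operations:
\begin{itemize}
\item a snapshot at the end of slot $a$ keeps $Z_a$;
\item omitting that snapshot drops $Z_a$;
\item a snapshot at time $t^*$ after the start of slot $a$ inserts $Z_{a-1}+\mathbf F(Z_a-Z_{a-1})$ before $Z_a$.
\end{itemize}
We always keep $Z_w$. Afterwards the robots rest at $\J Z_0$, and the outstanding snapshots are the new entries $Z_1,\dots,Z_{w'}$. An odd pass follows. It is the image of an even pass under $\J$, so it inserts with $\J\mathbf F\J=\mathbf F'$.

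To \emph{execute} a formula of value $V$ between neighbouring entries $Z,Z'$ is to insert $Z+V(Z'-Z)$ and leave the other entries unchanged. A leaf takes two passes, one of which only keeps the list. For a gate, execute the first argument between $Z$ and $Z'$. For AND, execute each further argument between $Z$ and the previous result. For OR, execute it between the previous result and $Z'$. In both cases, drop the previous result in the last pass of that argument. By induction, our formula needs at most $d+3$ interior entries, hence at most $d+4$ slots per pass.

A period starts with an even pass and the list $Z_0=(u,v)$, $\J Z_0$. Put $\Delta=u-v$. Executing the formula inserts
\[
Z_1=(u-X\Delta,\;v+X'\Delta).
\]
In one closing slot, release $\J Z_1$ and take a snapshot at the end. The other outstanding snapshot will be delivered together with the new one, so it has no effect. The next period starts from the list $Z_1,\J Z_1$, with
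\begin{equation}\label{eq:period}
\Delta^+=(I-X-X')\Delta .
\end{equation}
No sample waits longer than $2(d+4)$ slots. At time $0$ we start at rest with $q_0=\Delta$ and $q_i=0$, and with held samples equal to the positions. The first snapshot is $s_0$.

\emph{Step 3: errors.} For the true system, define the entries by the actual snapshot contents, with $Z_0=\J Z_w$. Suppose that all inputs so far have norm at most $K|\Delta|$, where $\Delta$ belongs to the current period. There are three sources of error.

The linear robots settle to within $Ke^{-\Theta}|\Delta|$ in every slot. The nonlinear responses differ from the linear ones by $O(|\Delta|^2)$ uniformly in time, because each linearized robot is exponentially stable. For arbitrary timing, Assumption~\ref{as:prot} bounds the error of a snapshot by $O(\varsigma|\Delta|)$. The last two constants may depend on $\eps$, so we choose $\varsigma$ and $\rho$ after $\eps$. In the clocked case, the ages $\sigma_i$ are the same at every insertion, since $\Theta\in N\tau\mathbb N$. Thus, while $|\Delta|\le2\rho$, each pass is correct up to an error $\xi=Ke^{-\Theta}|\Delta|$ in each entry.

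During a pure part, use an orthonormal eigenbasis of its leaf. Every insertion is then a convex combination in each coordinate. In the maximum norm, errors therefore only add up, and the ideal list moves no farther from $Z_0$. Each of the boundedly many changes of basis costs a factor of at most $\sqrt{2n}$. So the ideal entries stay within $K|\Delta|$ of $Z_0$, and the actual entries stay within $Ks\xi=o(|\Delta|)$ of the ideal ones.

By induction over slots, this justifies the bound on the inputs, provided $|\Delta|$ has grown geometrically over the earlier periods. Indeed, the total drift of $Z_0$ is then at most $K|\Delta|$. Step 4 supplies this growth. Consequently, for any prescribed $\eta'>0$, we can replace \eqref{eq:period} by
\[
|\Delta^+-\Omega\Delta|\le\eta'|\Delta| .
\]

\emph{Step 4: growth.} Let $P$ project onto the eigenspace of the least eigenvalue of $\Omega$. All other eigenvalues have smaller modulus. For small $\eta'$, the cone $|P\Delta|\ge|\Delta-P\Delta|$ is invariant, and $|P\Delta^+|\ge2|P\Delta|$ in it. Any nonzero $\Delta$ in the cone grows until $|\Delta|>2\rho$. By Step 3 the true synchronization error then exceeds $\rho$.
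\end{proof}

Both applications use the depth-two formula
\begin{equation}\label{eq:gate}
g_{y,\alpha}(x)=1-(1-x^\alpha)^{\lceil y^{-\alpha}\rceil},\qquad0<y<1.
\end{equation}
On $[0,1]$ it lies between $1-\exp(-(x/y)^\alpha)$ and $2(x/y)^\alpha$. As $\alpha\to\infty$, it tends to the indicator of $x>y$, uniformly away from $y$.

A symmetric matrix is a linear combination of its spectral projections onto half-lines. So two non-commuting symmetric matrices have two such projections that do not commute. The thresholds can be chosen outside any given finite set.

\subsection{Arbitrary timing}

\begin{theorem}\label{thm:free}
Fix the robots, $k$, $R$ and a protocol that satisfies Assumption~\ref{as:prot}. There are $h_0,b_0$ such that the following claims hold for all $h\ge h_0$ and $\mathit{MATI}\in(0,h]$.
\begin{enumerate}
\item Every $b\ge24kh/\ell$ synchronizes.
\item Under Assumption~\ref{as:nc}, for every $b\in[b_0,kh/(24\ell)]$, some periodic timing destabilizes the loop.
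\end{enumerate}
In particular, $kh/(24\ell)\le b^*\le24kh/\ell$ under Assumption~\ref{as:nc}.
\end{theorem}

\begin{proof}
For Claim 1 put $H=\ell/24$. By \eqref{eq:scale}, $\sqrt\eps\le He^{-12H}$. Let
\[
u(t)=\max_j\sup_{0\le s\le t}|q_j(s)-x_j(s)|,\quad U(t)=\int_0^te^{s-t}u(s)\,ds .
\]
Since $u$ is nondecreasing, $\dot U=u-U\ge0$. While $u\le D(0)/2$, we have $|z_j|\le2D(0)$. Then \eqref{eq:defect} with $a=0$ gives $u\le U+K\sqrt\eps D(0)$. Hence $\dot U\le K\sqrt\eps D(0)$, and for $t\le T$,
\[
u(t)\le K\sqrt\eps\,(1+T)D(0)\le KHe^{-H}D(0).
\]
For large $h$ this proves \eqref{eq:shadow} by continuity, and Lemma~\ref{lem:stab} applies.

For Claim 2 take $t^*=a\eps$, with $a$ fixed. By \eqref{eq:f},
\[
F_j(a\eps)=\eps G_j+O(\eps^2),\quad G_j=aI-M_j\big(I-e^{-aM_j^{-1}}\big).
\]
For large $a$, the matrices $G_0$ and $\bar G=\frac1N\sum_{i=1}^NG_i$ are positive definite and do not commute. The OR of $\lceil1/\eps\rceil$ copies of $\mathbf F$ tends to
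\[
\diag(I-e^{-G_0},\,I-e^{-\bar G}).
\]
For $\mathbf F'$ the two blocks are exchanged. These two limits do not commute, so they have non-commuting spectral projections $\Pi_1,\Pi_2$, which \eqref{eq:gate} approximates.

Lemma~\ref{lem:unstab} applies with $d=3$, $s=O(1/\eps)$ and $\Theta=\frac32\ln(1/\eps)$. It requires $\eps$ to be small, which is the condition $b\ge b_0$. Its delays are at most $21\ln(1/\eps)$. They are admissible, because $kh/b\ge24\ell\ge1$ and \eqref{eq:scale} give $\ln(1/\eps)\le\ell$.
\end{proof}

\begin{corollary}\label{cor:never}
Under Assumption~\ref{as:nc}, for every $k>0$ and $b>0$, some periodic timing with bounded delays destabilizes the loop.
\end{corollary}

\begin{proof}
For small $t>0$ we have $f(t,\lambda)\sim t^2/(2\lambda)$. So each $F_j(t)$ has spectrum in $(0,1)$, and $F_0(t)$ has the same eigenspaces as $M_0$. Suppose that $M_0$ commutes with $\sum_iF_i(t)$ for all small $t$. By analyticity it does so for all $t$. It then commutes with the transfer matrix $\sum_i((1+s)I+\eps s^2M_i)^{-1}$. The coefficient of $s^2$ shows that it commutes with $\bar M$, a contradiction.

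Hence $\mathbf F$ and $\mathbf F'$ do not commute for some small $t^*$. Use \eqref{eq:gate} to approximate non-commuting spectral projections of them. The proof of Lemma~\ref{lem:unstab} now applies with $\eps$ and the formula fixed and $\Theta\to\infty$, since the settling error still tends to zero.
\end{proof}

\subsection{Clocked timing}

The proof of Theorem~\ref{thm:free} samples a physical time of order $m/b$ after a delivery. A fixed clock forbids this when $b$ is large. To exploit the clock, we bound the sensitivity of \eqref{eq:red} by $e^{O(\sqrt H)}$, in place of the horizon $T=e^{11H}$. Throughout, $H$ is large and
\[
\Lambda=\lceil60H\rceil,\quad L_0=\lceil\sqrt H\rceil,\quad w(L)=\lceil80(N+1)H/L\rceil .
\]

A \emph{program} is a finite, time-inhomogeneous Markov chain with a fixed initial state and a final payoff in $[0,1]$. Let $V$ be the expected payoff from a state, and $p$ the expected payoff from the initial state. The \emph{width} of a step is the number of states that can occur just before it. Some steps are \emph{marked}. A marked step applies one of two maps $\phi^0,\phi^1$, chosen by a fair coin, to the current state $Y$. Its \emph{influence} is
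\[
\mathbb E\,|V(\phi^1Y)-V(\phi^0Y)|\le\min(1,2p).
\]

Suppose that we write the kernels of some steps as mixtures and draw one component for each, independently. Then no width grows, and $p$ is preserved in the mean. The influence of an untouched step is at most the mean of its influence after the draw. This is Jensen's inequality, because the law of $Y$ depends only on earlier draws and $V$ only on later ones. To \emph{fix} a step is to make such a draw with deterministic maps as components.

The steps carry nondecreasing \emph{dates} in $\{1,\dots,T'\}$, where $T'\le T$. The marks are \emph{$L$-sparse} if any $2^L$ or fewer consecutive dates contain at most $\Lambda$ of them. The program is \emph{forgetful} if, for each integer $L\ge L_0$, any $2^L$ consecutive dates contain a step of width at most $w(L)$.

\begin{lemma}\label{lem:infl}
In a forgetful program with $0$-sparse marks, the influences sum to at most $e^{c\sqrt H}(p+1/T)$, where $c$ depends only on $N$.
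\end{lemma}

\begin{proof}
Consider forgetful programs whose marks are $L$-sparse and have width at most $w$. Let $B(w,L)$ be the least number $B\ge2$ for which their total influence is always at most $B(p+1/T)$. It is finite, nondecreasing in $w$ and nonincreasing in $L$, and $B(0,L)=2$.

\emph{Step 1.} We show that, for integers $w\ge1$ and $r\ge5$,
\begin{equation}\label{eq:rec}
B(w,L)\le r\,[B(w-1,L)+B(w,L+r-4)+2].
\end{equation}
We may first fix all unmarked steps. Each marked step but the last then defines two maps $\psi^0,\psi^1$ from its possible states to those of the next marked step. Exchange the two labels, state by state, so that $V\circ\psi^1\ge V\circ\psi^0$. This changes no kernel and no influence.

Call the step \emph{lossy} if one of the two images has fewer than $w$ elements. Otherwise both maps are bijections onto the same set. The nonnegative function $V\circ\psi^1-V\circ\psi^0$ then sums to zero, so the influence vanishes.

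The last marked step and the first $r-1$ lossy steps contribute at most $2rp$. Divide the other lossy steps into $r$ classes by their rank modulo $r$. Take one class and fix all coins outside it. A member of the class is \emph{good} if one of the $r-1$ preceding lossy steps drew a map with fewer than $w$ image points. It is \emph{bad} otherwise. A good member has width at most $w-1$, since the intervening steps are now deterministic.

Members are bad independently, each with probability at most $2^{1-r}$. Any $2^{L+r-4}$ consecutive dates contain at most $2^{r-4}\Lambda$ members. The probability that $\Lambda$ of them are bad is at most
\[
\binom{2^{r-4}\Lambda}{\Lambda}2^{(1-r)\Lambda}\le(e/8)^\Lambda\le e^{-\Lambda}.
\]
So the bad members are $(L+r-4)$-sparse, except with probability $Te^{-\Lambda}$. The exception contributes at most $\Lambda T^2e^{-\Lambda}\le1/T$. Apply the definition of $B$ once with only the good members marked, and once with only the bad ones. Averaging and summing over the classes gives \eqref{eq:rec}.

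Induction on $w+a$ now yields
\begin{equation}\label{eq:iter}
B(w,L)\le(3r)^{w+a}B(w,L+a(r-4)),\qquad a\in\mathbb N.
\end{equation}

\emph{Step 2.} Divide $L$-sparse marks by their rank modulo $2\Lambda$. At least $2^L$ dates lie strictly between consecutive members of a class. Fix all steps outside the class. By forgetfulness, every member but the first has width at most $w(L)$. Hence
\begin{equation}\label{eq:forget}
B(\infty,L)\le4\Lambda\,B(w(L),L),\qquad L\ge L_0.
\end{equation}

\emph{Step 3.} Put $L_i=2^iL_0$, $r_i=4^i+4$ and $a_i=\lceil2^{-i}L_0\rceil$. By \eqref{eq:iter} and \eqref{eq:forget},
\[
B(\infty,L_i)\le4\Lambda\,(3r_i)^{w(L_i)+a_i}B(\infty,L_{i+1}).
\]
After $O(\ln H)$ stages we have $2^{L_i}\ge T$, and then $B(\infty,L_i)\le2\Lambda$. Dividing the dates modulo $2^{L_0}$ gives $B(\infty,0)\le2^{L_0}B(\infty,L_0)$. Therefore
\[
\ln B(\infty,0)\le O(\ln^2H)+O(\sqrt H)\sum_{i\ge0}(i+1)2^{-i},
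\]
with constants that depend only on $N$.
\end{proof}

Now take a clocked timing with tick $\tau\le1/2$ and normalized delays at most $H\in\tau\mathbb N$. Put $\theta=1-e^{-\tau}$. The \emph{nodes} are the pairs $(j,t)$ with $t\in\tau\mathbb N$, together with the initial data. We identify each sample with the node at which it was taken. For $u=(j,t)$ with $t>0$, write
\[
u^-=(j,t-\tau),\qquad\nabla x(u)=r_j[x](t-\tau)-x(u^-).
\]
Then \eqref{eq:red} becomes $x(u)=x(u^-)+\theta\nabla x(u)$.

Thus $x$ is the mean of the initial data under a backward random walk. From $u$, the walk \emph{waits}, that is, moves to $u^-$, with probability $1-\theta$. Otherwise it \emph{jumps} to a sample held at time $t-\tau$. A slave jumps to the master sample, and the master jumps to a uniformly chosen slave sample. Let $G(v,u)$ be the probability that the walk from $v$ visits $u$. Sums over $u$ below run over positive times up to the time of $v$.

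\begin{lemma}\label{lem:sens}
There is $c_N$, depending only on $N$, with the following property for $S=e^{c_N\sqrt H}$. For every scalar solution of \eqref{eq:red} with data in $[0,1]$, and every node $v$ of time at most $T$,
\[
\sum_uG(v,u)\,\theta\,|\nabla x(u)|\le S\,(x(v)+1/T).
\]
\end{lemma}

\begin{proof}
The state of the walk at level $t$ is the first node it visits whose time is at most $t$. This is a node with time in $[t-H,t]$ or one of the $N+1$ samples held at time $t$. As the level decreases tick by tick, we obtain a program with $V=x$ and $p=x(v)$.

Group its steps into blocks of duration $H$, of which only the last may be shorter. Blocks $2a-1$ and $2a$ have date $a$. We bound the sum over the blocks of one parity, which we call \emph{measured}. The other blocks are \emph{auxiliary}. All draws below are independent.

In a measured block, make each step a pure waiting step with probability $1-2\theta$. Otherwise draw a uniform slave index for the jump of the master, and mark the step, with $\phi^0$ waiting and $\phi^1$ jumping. Both maps leave older nodes in place. This is a mixture representation of the step. By the Jensen argument above, the measured part of our sum is at most half the expected total influence. The number of marks of one date is binomial with mean at most $2H$. It exceeds $\Lambda$ with probability at most $(2eH/\Lambda)^\Lambda\le e^{-\Lambda}$.

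Next let $P$ be the kernel of a complete auxiliary block, from level $t$ to level $t-H$. For an integer $1\le g\le H$, take a grid of ticks that starts at $t-H$ and has spacing in $[g/2,g]$. Let $\rho_g$ round the time of each node in $[t-H,t]$ down to the grid, and leave older held samples in place. Its image has at most $4(N+1)H/g$ elements. The walk from $u$ reaches $\rho_gu$ by waiting, with probability at least $e^{-g}$. So $P(u,\cdot)\ge e^{-g}P(\rho_gu,\cdot)$, and hence
\[
P(u,\cdot)\ge\sum_{1\le g\le H}(2e)^{-g}P(\rho_gu,\cdot).
\]
Thus $P$ is a mixture in which ``$\rho_g$, then $P$'' has weight $(2e)^{-g}\ge6^{-g}$. We count this component as two steps, and draw from the mixture in every complete auxiliary block.

For $L_0\le L\le\log_2T\le16H$, take $g=\lceil L/20\rceil$. The step after $\rho_g$ has width at most $w(L)$. A given run of $2^L$ dates contains no such step with probability at most $\exp(-(2^L-1)6^{-g})\le e^{-\Lambda}$.

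The drawn program is therefore forgetful with $0$-sparse marks, except with probability $17HTe^{-\Lambda}$. The total number of marks has second moment at most $6T^2$. By the Cauchy--Schwarz inequality, the exception contributes at most $(102HT^3e^{-\Lambda})^{1/2}\le1/T$. Apply Lemma~\ref{lem:infl}, average, and add the two parities.
\end{proof}

\begin{theorem}\label{thm:clock}
Fix the robots, $k$, $R$, $\delta>0$ and a protocol that satisfies Assumption~\ref{as:prot}. Admit only $\delta$-clocked timings. There are $h_0,b_0$, and a constant $C_N$ depending only on $N$, such that the following claims hold for $h\ge h_0$.
\begin{enumerate}
\item Every $b\ge C_Nkh/\ell^2$ synchronizes.
\item Under RR and Assumption~\ref{as:nc}, for every $b\in[b_0,kh/(100\ell^2)]$, some periodic $\delta$-clocked timing destabilizes the loop.
\end{enumerate}
In particular, $kh/(100\ell^2)\le b^*\le C_Nkh/\ell^2$ under RR and Assumption~\ref{as:nc}.
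\end{theorem}

\begin{proof}
The normalized tick is $\tau=\delta\sqrt{k/m}\,\sqrt\eps$. So, as $\eps\to0$, we have $\tau\to0$, $\tau/\eps\to\infty$ and $\eps/\theta\le K\sqrt\eps$.

For Claim 1 take $C_N=(2c_N+2)^2$, and let $H$ be $\ell^2/C_N$ rounded up to a multiple of $\tau$. By \eqref{eq:scale}, $\sqrt\eps\,S\to0$ as $h\to\infty$, uniformly in $b$. We verify \eqref{eq:shadow} when the starting instant is a tick. This suffices, because $t'$ in Lemma~\ref{lem:stab} may be rounded down to a tick. Write $D=D(0)$.

Fix a node $v$ of time at most $T$. Assume inductively that $|q-x|\le D/2$ at all earlier nodes. Then $|\nabla q(u)|\le2D$ up to the time of $v$. During a tick the input is constant, so $\eps W_j^2+|z_j|^2$ does not increase. Hence $E\le|\nabla q(u)|+\sqrt\eps\,W(u^-)$ on the tick that ends at $u$. Lemma~\ref{lem:robot} gives
\begin{align}
q(u)&=q(u^-)+\theta\nabla q(u)+d(u),\label{eq:c1}\\
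W(u)&\le\tfrac14W(u^-)+K|\nabla q(u)|,\label{eq:c2}\\
|d(u)|&\le K\eps\,(W(u^-)+|\nabla q(u)|).\label{eq:c3}
\end{align}
Initially $W\le D/\sqrt\eps$. In particular, $\sum_u|d(u)|\le K\sqrt\eps\,TD$. Put
\[
\Sigma_1=\sum_uG(v,u)\theta|\nabla q(u)|,\quad\Sigma_2=\sum_uG(v,u)|d(u)|.
\]
Waiting shows that $G(v,u)\le2G(v,u^-)$. Iterate \eqref{eq:c2}, insert the result in \eqref{eq:c3}, and sum the geometric series. This gives
\[
\Sigma_2\le K\sqrt\eps\,(D+\Sigma_1).
\]

By \eqref{eq:c1}, $q=x+\sum_uG(\cdot,u)d(u)$. The function $G(\cdot,u)$ vanishes before the time of $u$. From that time on, it solves \eqref{eq:red} with data in $[0,1]$. Apply Lemma~\ref{lem:sens} to these functions, with shifted origin, and to the shifted and scaled coordinates of $x$. We obtain
\begin{align*}
\Sigma_1&\le2nSD+S\sum_u\big(G(v,u)+1/T\big)|d(u)|\\
&\le S\,(KD+\Sigma_2).
\end{align*}
Since $\sqrt\eps\,S$ is small, the two inequalities imply
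\[
|q(v)-x(v)|\le\Sigma_2\le K\sqrt\eps\,SD\le\eta_0D/2 .
\]
This closes the induction. Within a tick, $q$ and $x$ move by at most $K\sqrt\eps D$. So \eqref{eq:shadow} holds, and Claim 1 follows.

For Claim 2 let $t^*$ be the tick nearest to $\ln2$. For $t$ near $\ln2$, \eqref{eq:f} gives
\[
F_j(t)=(1-e^{-t})I-\eps(1-t)e^{-t}M_j+O(\eps^2).
\]
With $c_0=(1-\ln2)/2$, it follows that
\begin{align*}
F_m&=y_mI-\eps c_0M_0+o(\eps),\\
F_s&=y_sI-\eps c_0\bar M+o(\eps).
\end{align*}
Here $y_m,y_s\to1/2$. The ratio $(y_m-y_s)/\eps$ is zero if $N=1$ and tends to infinity otherwise.

Choose $\lambda_1,\lambda_2$ outside the spectra of $M_0$ and $\bar M$, so that the spectral projections of $M_0$ below $\lambda_1$ and of $\bar M$ below $\lambda_2$ do not commute. Use the threshold $y=y_m-\eps c_0\lambda_1$ for $\mathbf F$, and $y=y_s-\eps c_0\lambda_2$ for $\mathbf F'$. The spectrum of each leaf stays at distance at least $\eps/K$ from its threshold. The spectral projections above the thresholds converge to block-diagonal projections $\Pi_1,\Pi_2$, whose first blocks do not commute.

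It remains to widen the gap. We use the binary gates $x^2$ and $2x-x^2$, which are also the maps of erasure polarization \cite{Ari}. Apply the first if the current image of $y$ is at least $1/2$, and the second otherwise. The image stays in $[1/4,3/4]$.

If the image is $y'\in[1/2,3/4]$, the next two gates have derivative $4y'\max(y'^2,1-y'^2)\ge\sqrt2$ there. The other case is symmetric. The second derivative of two composed gates is at most $12$ in modulus. So two gates multiply any distance of at most $1/100$ from $y'$ by at least $4/3$. The gates are monotone. After $2\ln(1/\eps)/\ln(4/3)+O(1)$ of them, the gap is therefore at least $1/100$. A formula \eqref{eq:gate} of bounded size then achieves any fixed accuracy.

For small $\eps$, these pure formulas have depth at most $7\ln(1/\eps)$ and size at most $\eps^{-5}$. Choose $\Theta\in N\tau\mathbb N$ between $5.5\ln(1/\eps)$ and $6\ln(1/\eps)$. Lemma~\ref{lem:unstab} gives a destabilizing timing with delays at most $100\ln^2(1/\eps)\le100\ell^2\le kh/b$.
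\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Identical robots in formation}

The example of \cite{Li} has one master and three slaves, all identical two-link arms. The inertia matrix is $A+B\cos\varphi$, where $\varphi$ is the elbow angle and
\[
A=\begin{bmatrix}0.42&0.045\\0.045&0.045\end{bmatrix},\quad
B=\begin{bmatrix}0.15&0.075\\0.075&0\end{bmatrix}.
\]
The elbow offsets of the slaves are $-0.3$, $0.15$ and $0.15$. At $q^*=0$ we have $M_0=A+B$ and $\bar M=A+\bar cB$, with $\bar c=(\cos0.3+2\cos0.15)/3<1$. Their commutator is $(\bar c-1)(AB-BA)$, and $(AB-BA)_{12}=0.021375$. So Assumption~\ref{as:nc} holds, solely because of the offsets.

For these robots $b^*$ has order $h/\ln h$ under RR and TOD, and order $h/\ln^2h$ under clocked RR. By comparison, Schur complements reduce the RR criterion of \cite{Li} to
\[
b>kh+\tfrac12k(N+1)\mathit{MATI}.
\]
That criterion is global and holds for every $h$. Our sufficient conditions require $D(0)\le R$ and $h\ge h_0$, and we have not estimated $h_0$.

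\subsection{Commuting inertias}

Assumption~\ref{as:nc} cannot simply be dropped. Let the inertia matrices be constant and commute pairwise, with $C_j=0$, and let $b\ge2\sqrt{km}$. In a common eigenbasis, each coordinate of each robot obeys $\lambda\ddot q+\dot q+q=r$ with $0<\lambda\le1/4$.

Choose $0<\alpha\le\beta$ with $\alpha+\beta=1$ and $\alpha\beta=\lambda$, and put $y=q+\alpha\dot q$. Then $\beta\dot y=r-y$ and $\alpha\dot q=y-q$. So, in each coordinate, the smallest interval that contains the data and all the variables $y$ never grows. No timing destabilizes these robots, whatever the value of $h$.

\section{Conclusion}\label{sec:con}

For P+d teleoperators in free motion, with common scalar gains and bounded initial errors, damping proportional to a long delay bound is more than is needed. When the master inertia and the mean slave inertia do not commute, the possible saving is exactly of logarithmic order, under both RR and TOD. Under clocked RR it is exactly of squared logarithmic order. The best constants, the clocked lower bound for TOD, and the corresponding laws in contact with an operator and an environment remain open.

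\begin{thebibliography}{99}
\bibitem{LS} D. Lee and M. W. Spong, ``Passive bilateral teleoperation with constant time delay,'' \emph{IEEE Trans. Robot.}, vol. 22, no. 2, 2006.
\bibitem{NBOS} E. Nu\~no, L. Basa\~nez, R. Ortega, and M. W. Spong, ``Position tracking for non-linear teleoperators with variable time delay,'' \emph{Int. J. Robot. Res.}, vol. 28, no. 7, 2009.
\bibitem{NBO} E. Nu\~no, L. Basa\~nez, and R. Ortega, ``Passivity-based control for bilateral teleoperation: A tutorial,'' \emph{Automatica}, vol. 47, no. 3, 2011.
\bibitem{Li} Y. Li, K. Liu, W. He, Y. Yin, R. Johansson, and K. Zhang, ``Bilateral teleoperation of multiple robots under scheduling communication,'' arXiv:1804.04290, 2018.
\bibitem{LFH} K. Liu, E. Fridman, and L. Hetel, ``Networked control systems in the presence of scheduling protocols and communication delays,'' arXiv:1408.0147, 2014.
\bibitem{PC} A. V. Proskurnikov and G. Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.
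\bibitem{Dyad} ``Stability boundaries and motor performance in delayed robot-mediated dyadic interactions,'' arXiv:2510.14511, 2025.
\bibitem{Wang} H. Wang, ``Towards manipulability of interactive Lagrangian systems,'' arXiv:1806.06723, 2018.
\bibitem{Val} L. G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol. 5, no. 3, 1984.
\bibitem{BGZ} M. Braverman, S. Garg, and O. Zamir, ``Tight space complexity of the coin problem,'' ECCC Report TR21-083, 2021.
\bibitem{BV} J. Brody and E. Verbin, ``The coin problem and pseudorandomness for branching programs,'' in \emph{Proc. FOCS}, 2010.
\bibitem{St} J. Steinberger, ``The distinguishability of product distributions by read-once branching programs,'' in \emph{Proc. CCC}, 2013.
\bibitem{SVW} T. Steinke, S. Vadhan, and A. Wan, ``Pseudorandomness and Fourier growth bounds for width 3 branching programs,'' arXiv:1405.7028, 2014.
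\bibitem{CHRT} E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal, ``Improved pseudorandomness for unordered branching programs through local monotonicity,'' in \emph{Proc. STOC}, 2018.
\bibitem{Ari} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\end{thebibliography}
\end{document}
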